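\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norms}[1]{\Vert#1\Vert}
\newcommand{\iprods}[1]{\langle#1\rangle}
\newcommand{\zer}[1]{\mathrm{zer}(#1)}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\xs}{x^{\star}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{A Short Convergence Proof for Accelerated Fixed-Point Methods with Delayed Inexact Oracles}
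\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen-Trung and Tran-Dinh proposed an accelerated fixed-point scheme that tolerates delayed, stochastic, and biased evaluations of a co-coercive operator.
Their main results are $\Oc(1/k^2)$ and $o(1/k^2)$ rates for the expected squared residual, an almost sure $o(1/k^2)$ rate, and almost sure convergence of the iterates.
We give a short, self-contained proof of these results.
We subtract the effect of the oracle errors from the iterates and analyze what remains with a Lyapunov function made of two squares.
This yields one deterministic inequality, valid for arbitrary errors.
Delays and randomness enter only when we take its expectation, and no supermartingale theorem is needed.
The proof recovers the original stepsize range and constants, and improves both.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
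\section{Introduction}\label{sec:intro}

\noindent\textbf{(a) Problem statement.}
Given an operator $G:\R^p\to\R^p$, we study the equation
\begin{equation}\label{eq:CE}
\text{Find $\xs\in\R^p$ such that } G\xs=0.
\tag{CE}
\end{equation}
We work in the setting of Nguyen-Trung and Tran-Dinh \cite{NT25}.

\begin{assumption}\label{as:A1}
The solution set $\zer{G}$ of \eqref{eq:CE} is nonempty.
For some constants $\beta,\bar\beta\ge0$ and some function $\Dc\ge0$ that vanishes on the diagonal,
\begin{equation}\label{eq:coco}
\iprods{Gx-Gy,x-y}\ge\beta\norms{Gx-Gy}^2+\bar\beta\,\Dc(x,y),\qquad\forall x,y\in\R^p.
\end{equation}
\end{assumption}

The fixed-point problem of a nonexpansive map $F$ is the case $G=\mathbb{I}-F$, $\beta=\frac12$, $\bar\beta=0$.
The term $\Dc$ is used for finite sums.

\head{(b) Motivation.}
Theorems~1 and~2 of \cite{NT25} give accelerated rates for \eqref{eq:CE} under one error condition that covers delays, noise, and bias.
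Their proof is long.
It enlarges a three-term energy to a six-term Lyapunov function, develops a supermartingale lemma with delays, and distinguishes several stepsize regimes.

The central difficulty is the product $\iprods{e^k,z^k-\xs}$ of the oracle error with the displacement of an auxiliary iterate from a solution.
Appendix~B.1 of \cite{NT25} bounds it by Young's inequality with the weight $\frac{1}{\eta_{k-1}\gamma_{k-1}}-\frac{1}{\eta_k\gamma_k}$.
For the stated parameters this weight is negative, since $\gamma_k$ is constant and $\eta_k$ decreases.
The revised version \cite{NT26} obtains a positive weight by letting $\gamma_k$ vary, and treats a different class of oracles.
We keep the original scheme and error condition, and arrange the analysis so that this product does not occur in the energy estimate.

\head{(c) Our contributions.}
\begin{compactitem}
\item[(i)] We prove a deterministic residual bound for arbitrary oracle errors (Proposition~\ref{pr:bound}).
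\item[(ii)] We deduce the rates in expectation, the summability bounds, the iteration-complexity, and the almost sure results (Theorems~\ref{th:exp} and~\ref{th:as}).
\item[(iii)] We recover both main theorems of \cite{NT25} with their printed constants (Corollary~\ref{co:original}).
Our stepsize range is at least as large and does not depend on the momentum parameter $s$.
We omit only the endpoint $\gamma=0$, where the bound of \cite{NT25} is infinite and the $o(1/k^2)$ rate is false (Remark~\ref{re:gamma}).
\end{compactitem}

\head{\textit{Analysis highlights.}}
The scheme is a linear recursion driven by the oracle values.
Its trajectory is therefore the sum of a \emph{virtual} trajectory, driven by the true operator values, and a response to the errors.
The first part has a Lyapunov function made of two squares.
The second part does not involve $G$ and is bounded by a summation by parts.

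\head{(d) Related work and comparison.}

\smallskip\noindent\textit{(i) Accelerated fixed-point methods.}
With exact oracles, $o(1/k^2)$ rates and convergence of the iterates were proved for the fast Krasnosel'ski\u{\i}--Mann method by Bo\c{t} and Nguyen \cite{BN23}.
Bo\c{t}, Chenchene, and Fadili \cite{BCF24} gave a simpler and more general analysis.
Their energies contain a squared velocity and a squared distance, and ours is of the same general kind.
Yuan and Zhang \cite{YZ23} studied a proximal method with the same three-sequence form as the scheme below.
Biased oracles without delays are treated, for other schemes, in \cite{TD25,YJCCX26}.
The works closest to ours are \cite{NT25,NT26}, which share the same basic energy.

\smallskip\noindent\textit{(ii) Borrowed techniques.}
Virtual iterates come from the perturbed iterate analysis of Mania et al.\ \cite{MPP17} and the error-feedback framework of Stich and Karimireddy \cite{SK20}.
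We normalize them at the last iteration instead of the first.
Our summation by parts is the one behind Hardy's inequality \cite{HLP52}; see also \cite{BHS65}.
Absorbing delayed terms by exchanging two sums is standard \cite{FJ23}, and the window estimate with constant $\frac73$ is as in \cite{NT25}.
The passage from summability to little-$o$ rates through two damped recursions is a shortened form of the argument in \cite{NT25}.
Convergence of the iterates follows Opial's argument \cite{Opi67}.
We prove everything that we use from these sources.

\head{(e) Paper outline.}
Section~\ref{sec:tools} fixes notation and records two elementary tools.
Section~\ref{sec:main} contains the convergence analysis.
Section~\ref{sec:app} recovers the statements of \cite{NT25} and specializes the stepsize to three oracles.
The appendix proves three technical lemmas.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
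\section{Background and Mathematical Tools}\label{sec:tools}

\subsection{Basic concepts}
An operator is $\beta$-co-coercive if it satisfies \eqref{eq:coco} without the last term.
If $\beta>0$, it is then $\frac1\beta$-Lipschitz continuous.
We write $\dd a^k:=a^{k+1}-a^k$ and $[j]_+:=\max\{j,0\}$.
Sums over $k<K$ start at $k=0$.
The symbol $\E_k$ denotes expectation conditional on the history before the $k$-th oracle call.

Throughout, we fix $\gamma\in(0,1]$, $s\ge1+3\gamma$, $\eta>0$, and an integer $\tau\ge1$.
We set
\[
t_k:=k+3s+\tau,\qquad r_k:=t_k-s,\qquad q_k:=\frac{r_k}{t_k}=1-\frac{s}{t_k},\qquad m_k:=t_kr_k.
\]
For $k\ge0$, these choices give
\begin{equation}\label{eq:facts}
\tfrac23\le q_0\le q_k<1,\qquad (1+\gamma)^2\le1+3\gamma\le s,\qquad 4\gamma\le s\le r_k,\qquad 9\gamma\le r_k.
\end{equation}

\subsection{Two elementary tools}
Let $\{a^k\}$ be a sequence in a real Hilbert space.

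\head{(a) Summation by parts.}
For every $\lambda\in\R$,
\begin{equation}\label{eq:parts}
\begin{aligned}
\sum_{k<K}\norms{r_k\dd a^k+\lambda a^{k+1}}^2
={}&\sum_{k<K}\big[r_k(r_k+\lambda)\norms{\dd a^k}^2+\lambda(\lambda-1)\norms{a^{k+1}}^2\big]\\
&+\lambda r_K\norms{a^K}^2-\lambda r_0\norms{a^0}^2.
\end{aligned}
\end{equation}
To see this, expand the square, use $2\iprods{\dd a^k,a^{k+1}}=\norms{\dd a^k}^2+\norms{a^{k+1}}^2-\norms{a^k}^2$, and telescope with $r_{k+1}=r_k+1$.

\head{(b) Small sequences.}
We call $\{a^k\}$ \emph{small} if $\norms{a^k}\to0$ and $\sum_k\norms{a^k}^2/t_k<\infty$.
This property is preserved by addition and by multiplication with bounded scalar sequences.

\begin{lemma}\label{le:small}
Suppose that $\norms{a^{k+1}}^2\le\norms{q_ka^k+b^k}^2+\varepsilon_k$, where $\varepsilon_k\ge0$ and $\sum_k(t_k\norms{b^k}^2+\varepsilon_k)<\infty$.
Then $\{a^k\}$ is small.
\end{lemma}

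\begin{proof}
By convexity, $\norms{a^{k+1}}^2\le(1-\frac{s}{t_k})\norms{a^k}^2+\frac{t_k}{s}\norms{b^k}^2+\varepsilon_k$.
Summing gives $\sum_k\norms{a^k}^2/t_k<\infty$.
The nonnegative sequence $\norms{a^k}^2$ converges, because its increments are bounded above by a summable sequence.
The limit is zero since $\sum_k1/t_k=\infty$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the Accelerated Fixed-Point Framework}\label{sec:main}

\subsection{The method as a linear recursion}
The scheme of \cite{NT25} starts from a given point $x^0=z^0=y^0$.
With an estimate $\widetilde G^k=Gy^k+e^k$ of $Gy^k$ and the stepsize $\eta_k:=\frac{\eta t_k}{2r_k}$, it computes
\begin{equation}\label{eq:AFP}
\left\{\begin{aligned}
x^{k+1}&:=y^k-\eta_k\widetilde G^k,\\
z^{k+1}&:=z^k+\tfrac{\gamma}{s}(x^{k+1}-y^k),\\
y^{k+1}&:=\tfrac{r_k}{t_k}x^{k+1}+\tfrac{s}{t_k}z^{k+1}.
\end{aligned}\right.
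\tag{AFP}
\end{equation}
We use the scaled quantities
\[
g^k:=\tfrac{\eta}{2}Gy^k,\qquad f^k:=\tfrac{\eta}{2}t_ke^k,\qquad v^k:=t_kg^k+f^k,\qquad \Ec_K:=\sum_{k<K}\norms{f^k}^2.
\]
Then $x^{k+1}=y^k-v^k/r_k$.
Eliminating $x^{k+1}$ leaves a linear recursion with \emph{input} $v^k$:
\begin{equation}\label{eq:rec}
r_k\,\dd y^k+s(y^{k+1}-z^{k+1})=-v^k,\qquad s\,r_k\,\dd z^k=-\gamma v^k.
\end{equation}
Subtracting the second equation from $s$ times the first, we obtain
\begin{equation}\label{eq:u}
u^{k+1}=q_ku^k-\tfrac{s-\gamma}{t_k}v^k,\qquad\text{where}\quad u^k:=s(y^k-z^k).
\end{equation}

\subsection{Key properties under arbitrary errors}\label{subsec:det}
This subsection is deterministic, and the errors $e^k$ are arbitrary.
We assume only that $G$ is a $\beta$-co-coercive operator on a real Hilbert space $\Hc$, that $\xs\in\zer{G}$, and that $(1+\tau)\eta\le\beta$.
Then $\frac\eta2G$ is $2(1+\tau)$-co-coercive, so that
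\begin{equation}\label{eq:ck}
\iprods{g^k,y^k-\xs}\ge2(1+\tau)\norms{g^k}^2,\qquad
c_k:=\iprods{\dd g^k,\dd y^k}-2(1+\tau)\norms{\dd g^k}^2\ge0.
\end{equation}
For every $a\in\Hc$, expanding the square and using $t_k^2\le4m_k$ and $2\iprods{\dd g^k,a}\le4\tau\norms{\dd g^k}^2+\frac{1}{4\tau}\norms{a}^2$ gives
\begin{equation}\label{eq:step}
\norms{t_k\dd g^k-r_k(\dd y^k-a)}^2\le\norms{r_k(\dd y^k-a)}^2-2m_kc_k+\tfrac{m_k}{4\tau}\norms{a}^2.
\end{equation}

\head{(a) Virtual iterates.}
Fix a horizon $K\ge0$.
Let $(\hat y^k,\hat z^k)$ solve \eqref{eq:rec} with input $t_kg^k$ and with $\hat y^0=\hat z^0$.
Here $g^k$ is still evaluated at the true iterate $y^k$.
Translating both sequences by one vector preserves \eqref{eq:rec}, so we can choose the starting point such that $\hat z^K=z^K$.
By linearity,
\[
(\xi^k,\zeta^k):=(y^k-\hat y^k,\ z^k-\hat z^k)\quad\text{solves \eqref{eq:rec} with input $f^k$,}\qquad\xi^0=\zeta^0,\qquad\zeta^K=0.
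\]
Our Lyapunov function is
\begin{equation}\label{eq:L}
\Lc_k:=\norms{\hat w^k}^2+\frac{s^2}{\gamma}\norms{\hat z^k-\xs}^2,\qquad\text{where}\quad\hat w^k:=t_{k-1}g^k+s(\hat y^k-\hat z^k).
\end{equation}
The first lemma below shows that $\Lc_k$ decreases and controls the residual, up to terms in $\xi$.
The second bounds all these terms at once.
They are proved in Appendices~\ref{ap:descent} and~\ref{ap:hardy}.

\begin{lemma}\label{le:descent}
Let $\nu:=2-\frac{(2+\gamma)^2}{2s}$, which is positive by \eqref{eq:facts}.
For all $k\ge0$,
\begin{align}
\Lc_{k+1}+2m_kc_k+\nu t_k\norms{g^k}^2&\le\Lc_k+\tfrac{m_k}{4\tau}\norms{\dd\xi^k}^2+\tfrac{3s}{8\tau}\norms{\xi^k}^2,\label{eq:descent}\\
t_{k-1}^2\norms{g^k}^2&\le(1+\gamma)\Lc_k+\tfrac{sr_k}{2\tau}\norms{\xi^k}^2.\label{eq:lower}
\end{align}
\end{lemma}

\begin{lemma}\label{le:hardy}
The response to the errors satisfies
\[
B:=\frac{1}{2\tau}\Big(\sum_{k<K}m_k\norms{\dd\xi^k}^2+sr_K\norms{\xi^K}^2\Big)+\frac{3s^2}{8\tau}\sum_{k<K}\norms{\xi^k}^2+\frac{3s^2}{\gamma}\norms{\xi^0}^2\le\frac{5q_0^2}{\tau}\Ec_K.
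\]
\end{lemma}

\head{(b) The deterministic bound.}
The virtual iterates disappear when we combine the two lemmas.
Define
\begin{equation}\label{eq:R}
R^2:=2(3s+\tau-1)^2\norms{Gy^0}^2+\frac{8(1+2\gamma)s^2}{\gamma\eta^2}\norms{y^0-\xs}^2.
\end{equation}

\begin{proposition}\label{pr:bound}
For every $K\ge0$,
\begin{equation}\label{eq:bound}
\max\big\{t_{K-1}^2\norms{g^K}^2,\ \norms{z^K-\xs}^2\big\}+\sum_{k<K}\big(2m_kc_k+\nu t_k\norms{g^k}^2\big)\le\frac{\eta^2R^2}{4}+\frac{5q_0^2}{\tau}\Ec_K.
\end{equation}
\end{proposition}

\begin{proof}
We have $\hat w^0=t_{-1}g^0$ and $\hat z^0=y^0-\xi^0$.
Young's inequality gives
\[
(1+\gamma)\norms{\hat z^0-\xs}^2\le(1+\gamma)(2+\gamma)\norms{y^0-\xs}^2+(2+\gamma)\norms{\xi^0}^2.
\]
Since $(1+\gamma)(2+\gamma)\le2(1+2\gamma)$, we get $(1+\gamma)\Lc_0\le\frac{\eta^2R^2}{4}+\frac{3s^2}{\gamma}\norms{\xi^0}^2$.
By \eqref{eq:lower} and $\hat z^K=z^K$, the maximum in \eqref{eq:bound} is at most $(1+\gamma)\Lc_K+\frac{sr_K}{2\tau}\norms{\xi^K}^2$.
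Now sum \eqref{eq:descent} over $k<K$ and multiply by $1+\gamma\le\min\{2,s\}$.
This bounds the left-hand side of \eqref{eq:bound} by $\frac{\eta^2R^2}{4}+B$, and Lemma~\ref{le:hardy} finishes the proof.
\end{proof}

\head{(c) Asymptotic behavior.}
All limit statements will come from the next result.

\begin{proposition}\label{pr:limit}
If $\Ec_\infty<\infty$, then $\{t_kGy^k\}$ and $\{t_k(x^{k+1}-x^k)\}$ are small.
If, in addition, $\Hc=\R^p$, then $\{x^k\}$, $\{y^k\}$, and $\{z^k\}$ converge to a common point of $\zer{G}$.
\end{proposition}

\begin{proof}
By \eqref{eq:bound}, $\{z^k\}$ is bounded and $\sum_kt_k\norms{g^k}^2<\infty$.
Hence $\sum_k\norms{v^k}^2/t_k<\infty$.

\smallskip\noindent\textit{Step 1: Rates.}
By \eqref{eq:u} and Lemma~\ref{le:small}, $\{u^k\}$ is small.
Let $w^k:=t_{k-1}g^k+u^k$.
From \eqref{eq:rec} and \eqref{eq:u},
\[
w^{k+1}-t_k\dd g^k=t_kg^k+u^{k+1}=-r_k\dd y^k-f^k=q_kw^k+b^k,\qquad b^k:=(q_k+\gamma)g^k-\tfrac{s-\gamma}{t_k}f^k.
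\]
Thus \eqref{eq:step} with $a=-f^k/r_k$ gives $\norms{w^{k+1}}^2\le\norms{q_kw^k+b^k}^2+\norms{f^k}^2$.
By Lemma~\ref{le:small}, $\{w^k\}$ is small.
Therefore $t_{k-1}g^k=w^k-u^k$ is small, and so are $t_kGy^k$ and $v^k$.
Finally, \eqref{eq:AFP} gives $x^{k+1}-y^k=-v^k/r_k$ and $y^k-x^k=-u^k/r_{k-1}$.
Hence $t_k(x^{k+1}-x^k)$ is small.

\smallskip\noindent\textit{Step 2: Iterates.}
Take any $\xs\in\zer{G}$.
We have $\dd z^k=-\frac{\gamma}{sr_k}v^k$ and $z^k=y^k-u^k/s$, while $\iprods{g^k,y^k-\xs}\ge0$.
Therefore
\[
\norms{z^{k+1}-\xs}^2-\norms{z^k-\xs}^2\le\frac{2\gamma}{s}\Big(\frac{\norms{g^k}\norms{u^k}}{sq_k}+\frac{\norms{f^k}\norms{z^k-\xs}}{r_k}\Big)+\frac{\norms{v^k}^2}{r_k^2}.
\]
The right-hand side is summable by the Cauchy--Schwarz inequality, so $\norms{z^k-\xs}$ converges.
In $\R^p$, the sequence $\{z^k\}$ has a cluster point $\bar x$.
Since $y^k-z^k\to0$, $Gy^k\to0$, and $G$ is continuous, $\bar x\in\zer{G}$.
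Choosing $\xs=\bar x$ gives $z^k\to\bar x$.
As $u^k\to0$, both $y^k$ and $x^k$ have the same limit.
\end{proof}

\subsection{Convergence under the general error approximation condition}

\noindent\textbf{(a) The error condition.}
We return to $\R^p$ and allow the errors to be random.

\begin{definition}[{\cite[Definition~1]{NT25}}]\label{de:error}
Let $\kappa\in(0,1]$, $\Theta,\hat\Theta\ge0$, and $\delta_k\ge0$ be given numbers.
Put $y^{-1}:=y^0$ and $S_l:=\Theta\norms{Gy^l-Gy^{l-1}}^2+\hat\Theta\,\Dc(y^l,y^{l-1})$.
The estimates $\widetilde G^k$ satisfy the \emph{error approximation condition} if there are random variables $\Delta_k\ge0$, with $\Delta_{-1}:=0$, and integer delays $\tau_k\in[0,\tau]$ such that, almost surely for all $k\ge0$,
\begin{equation}\label{eq:error}
\E_k\big[\norms{e^k}^2\big]\le\E_k[\Delta_k]\le(1-\kappa)\Delta_{k-1}+\sum_{l=[k-\tau_k+1]_+}^{k}S_l+\frac{\delta_k}{m_k}.
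\end{equation}
\end{definition}

We write $\Sc_K:=\sum_{k=0}^K\delta_k$ and impose
\begin{equation}\label{eq:cond}
\kappa\ge\alpha:=\frac{2s+1}{(s+1)^2},\qquad\Big(1+\tau+\frac{3\Theta}{\kappa}\Big)\eta\le\beta,\qquad\frac{3\hat\Theta}{\kappa}\,\eta\le\bar\beta.
\end{equation}
In particular, Subsection~\ref{subsec:det} applies to every sample path.

\head{(b) The key bound on the errors.}
The next lemma, proved in Appendix~\ref{ap:oracle}, is the only place where \eqref{eq:error} is used.
Its point is that $\frac{35}{18}$ is less than the coefficient $2$ of $m_kc_k$ in \eqref{eq:bound}.

\begin{lemma}\label{le:oracle}
Under Assumption~\ref{as:A1}, \eqref{eq:error}, and \eqref{eq:cond}, all iterates and errors are square integrable, and
\begin{equation}\label{eq:oracle}
\frac{5q_0^2}{\tau}\,\E[\Ec_K]\le\frac{35}{18}\sum_{k<K}m_k\E[c_k]+\frac{\eta^2}{4}\cdot\frac{5\Sc_{K-1}}{\kappa\tau}.
\end{equation}
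\end{lemma}

\head{(c) Main result 1: Rates in expectation and iteration-complexity.}

\begin{theorem}\label{th:exp}
Let $\gamma\in(0,1]$ and $s\ge1+3\gamma$.
Suppose that Assumption~\ref{as:A1}, \eqref{eq:error}, and \eqref{eq:cond} hold.
Then the iterates of \eqref{eq:AFP} have the following properties.
\begin{compactitem}
\item[\rm(i)] For every $K\ge0$ and $\xs\in\zer{G}$, with $R$ given by \eqref{eq:R},
\[
\E\big[\norms{Gy^K}^2\big]\le\frac{1}{(K+3s+\tau-1)^2}\Big(R^2+\frac{5\Sc_{K-1}}{\kappa\tau}\Big).
\]
\item[\rm(ii)] If $\Sc_\infty<\infty$, then $\sum_k(k+\tau)\,\E\big[\norms{Gy^k}^2+\norms{x^{k+1}-x^k}^2\big]<\infty$.
\item[\rm(iii)] If $\Sc_\infty<\infty$, then $(k+\tau)^2\,\E\big[\norms{Gy^k}^2+\norms{x^{k+1}-x^k}^2\big]\to0$.
\item[\rm(iv)] Let $\epsilon>0$ and $\delta_k=\sigma^2(k+k_0)^{-1-\omega}$ with $k_0,\omega>0$ and $\sigma\ge0$.
Then $\E[\norms{Gy^K}^2]\le\epsilon^2$ as soon as
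\[
K\ge\frac1\epsilon\Big(R^2+\frac{5\Sc_\infty}{\kappa\tau}\Big)^{1/2}=\Oc\Big(\frac{\sigma}{\epsilon\sqrt\tau}+\frac{\tau}{\epsilon}+\frac{1}{\eta\epsilon}\Big).
\]
The hidden constant depends only on $s$, $\gamma$, $k_0$, $\omega$, $\norms{Gy^0}$, and $\norms{y^0-\xs}$.
\end{compactitem}
\end{theorem}

\begin{proof}
Take the expectation of \eqref{eq:bound} and insert \eqref{eq:oracle}.
All terms are finite, so
\begin{equation}\label{eq:final}
t_{K-1}^2\E\big[\norms{g^K}^2\big]+\frac{1}{18}\sum_{k<K}m_k\E[c_k]\le\frac{\eta^2}{4}\Big(R^2+\frac{5\Sc_{K-1}}{\kappa\tau}\Big).
\end{equation}
This proves (i), and (iv) follows from (i).

If $\Sc_\infty<\infty$, then \eqref{eq:final} and \eqref{eq:oracle} give
\begin{equation}\label{eq:finite}
\E[\Ec_\infty]<\infty.
\end{equation}
Let $\Hc$ be the Hilbert space of square integrable random vectors in $\R^p$.
Acting pointwise, $G$ is $\beta$-co-coercive on $\Hc$ and vanishes at the constant $\xs$.
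The random iterates form a single trajectory of \eqref{eq:AFP} in $\Hc$.
For this trajectory, \eqref{eq:finite} is the hypothesis of Proposition~\ref{pr:limit}, whose first conclusion gives (ii) and (iii).
\end{proof}

\head{(d) Main result 2: Almost sure convergence.}

\begin{theorem}\label{th:as}
Suppose that the hypotheses of Theorem~\ref{th:exp} hold and that $\Sc_\infty<\infty$.
Then, almost surely,
\[
\sum_k(k+\tau)\big(\norms{Gy^k}^2+\norms{x^{k+1}-x^k}^2\big)<\infty,\qquad(k+\tau)^2\big(\norms{Gy^k}^2+\norms{x^{k+1}-x^k}^2\big)\to0,
\]
and $\{x^k\}$, $\{y^k\}$, and $\{z^k\}$ converge to a common $\zer{G}$-valued random variable.
\end{theorem}

\begin{proof}
By \eqref{eq:finite}, $\Ec_\infty<\infty$ almost surely.
Apply Proposition~\ref{pr:limit} in $\R^p$ to each such path.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:app}

\subsection{The original statements}
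Let $\Lambda:=1+s-\gamma$ and $\theta\in(0,1]$.
Theorem~1 of \cite{NT25} takes $\theta=1-(1-\kappa)\alpha$, while its Appendix~B.3 works with $\theta=1-(1-\kappa)(s+1)^2/s^2$.
By allowing any $\theta\in(0,1]$ we cover both readings.
With the convention of \cite{NT25} that $\hat\Theta=0$ when $\bar\beta=0$, the stepsize bound there is
\begin{equation}\label{eq:etabar}
\bar\eta:=\begin{cases}
\dfrac{3\theta\bar\beta}{7\Lambda\hat\Theta}&\text{if }0<\bar\beta\le\dfrac{7\Lambda\hat\Theta\beta}{7\Lambda\Theta+3\theta(1+\tau)},\\[2.5ex]
\dfrac{3\theta\beta}{7\Lambda\Theta+3\theta(1+\tau)}&\text{otherwise.}
\end{cases}
\end{equation}
The next corollary contains Theorems~1 and~2 of \cite{NT25}.
Their additional hypothesis $\Theta\bar\beta\le\hat\Theta\beta$ is not needed.

\begin{corollary}\label{co:original}
Let $\gamma\in(0,1]$ and $s\ge1+3\gamma$.
Suppose that Assumption~\ref{as:A1} and \eqref{eq:error} hold, with $\alpha<\kappa\le1$ and $0<\eta\le\bar\eta$.
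Then all conclusions of Theorems~\ref{th:exp} and~\ref{th:as} hold, and
\begin{equation}\label{eq:original}
\E\big[\norms{Gy^K}^2\big]\le\frac{4}{\eta(K+3s+\tau-1)^2}\Big(\mathcal R_0^2+\frac{\Lambda\eta\Sc_K}{\theta\tau}\Big),
\end{equation}
where $\mathcal R_0^2:=\frac{\eta(3s+\tau-1)^2}{2}\norms{Gy^0}^2+\frac{2s^3}{\eta\gamma}\norms{y^0-\xs}^2$.
For $\eta=\bar\eta$, the complexity in Theorem~\ref{th:exp}{\rm(iv)} is
\[
\Oc\Big(\frac{\sigma}{\epsilon\sqrt\tau}+\frac\tau\epsilon+\frac{\hat\Theta}{\bar\beta\epsilon}\Big)
\qquad\text{or}\qquad
\Oc\Big(\frac{\sigma}{\epsilon\sqrt\tau}+\frac\tau\epsilon+\frac{\Theta+\tau}{\beta\epsilon}\Big)
\]
in the first or second case of \eqref{eq:etabar}, respectively, with a constant that also depends on $\theta$.
\end{corollary}

\begin{proof}
The rule \eqref{eq:etabar} selects the largest $\eta$ with $(1+\tau+\frac{7\Lambda}{3\theta}\Theta)\eta\le\beta$ and $\frac{7\Lambda}{3\theta}\hat\Theta\eta\le\bar\beta$.
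Since $\gamma\le\frac{s-1}{3}$,
\[
\frac{\kappa\Lambda}{\theta}\ge\alpha\Lambda\ge\frac{2(2s+1)(s+2)}{3(s+1)^2}\ge\frac43.
\]
Hence $\frac3\kappa\le\frac{7\Lambda}{3\theta}$, which gives \eqref{eq:cond}.
Also $\frac5\kappa\le\frac{4\Lambda}{\theta}$, and $R^2\le\frac4\eta\mathcal R_0^2$ because $1+2\gamma\le s$.
So Theorem~\ref{th:exp}(i) implies \eqref{eq:original}.
The complexity bounds follow by substituting \eqref{eq:etabar} into Theorem~\ref{th:exp}(iv).
\end{proof}

\begin{remark}[\textbf{The endpoint $\gamma=0$}]\label{re:gamma}
The statement in \cite{NT25} formally allows $\gamma=0$.
In that case $\mathcal R_0$ and the explicit iteration count derived from it are infinite, and the remaining claims fail.
Indeed, take $G=\mathbb I$ on $\R$, an exact oracle, $y^0=1$, and $\eta\le\frac{1}{1+\tau}$.
Then $z^k\equiv1$ and, by induction, $y^{k+1}=(q_k-\frac\eta2)y^k+\frac{s}{t_k}\ge\frac{s}{t_k}$.
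Thus $k^2|Gy^k|^2\not\to0$ and $\sum_kk|Gy^k|^2=\infty$.
\end{remark}

\subsection{Three delayed oracles}
The three oracles of \cite[Section~4]{NT25} satisfy \eqref{eq:error} with $\kappa=1$, $\Delta_k=\norms{e^k}^2$, and a window of length $\tau$.
To check this, write each stale difference as a sum of at most $\tau$ consecutive differences and use the convexity of $\norms{\cdot}^2$.
Condition \eqref{eq:cond} then takes the following forms.
\begin{compactitem}
\item \textit{Delayed oracle.}
For $\widetilde G^k=Gy^{k-\tau_k}$, take $(\Theta,\hat\Theta,\delta_k)=(\tau,0,0)$.
We need $\eta\le\frac{\beta}{1+4\tau}$.
\item \textit{Delayed stochastic oracle.}
If $\E_k[\norms{\widetilde G^k-Gy^{k-\tau_k}}^2]\le\hat\delta_k/m_k$, take $(\Theta,\hat\Theta,\delta_k)=(2\tau,0,2\hat\delta_k)$.
We need $\eta\le\frac{\beta}{1+7\tau}$.
\item \textit{Finite sum.}
Let $G=\frac1n\sum_iG_i$ and $\Dc(x,y)=\frac1n\sum_i\norms{G_ix-G_iy}^2$.
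For $\widetilde G^k=\frac1n\sum_iG_iy^{k-\tau_{i,k}}$ with $0\le\tau_{i,k}\le\tau$, take $(\Theta,\hat\Theta,\delta_k)=(0,\tau,0)$.
We need $\eta\le\min\{\frac{\beta}{1+\tau},\frac{\bar\beta}{3\tau}\}$.
\end{compactitem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Appendix: Proofs of the Lemmas in Section~\ref{sec:main}}

\subsection{The proof of Lemma~\ref{le:descent}: Descent and lower bound}\label{ap:descent}
Translate so that $\xs=0$, and write $q:=q_k$.
Since $\hat w^k+s\hat z^k=t_{k-1}g^k+sy^k-s\xi^k$, the first inequality of \eqref{eq:ck} and $\iprods{g^k,\xi^k}\le2\tau\norms{g^k}^2+\frac{1}{8\tau}\norms{\xi^k}^2$ give
\begin{equation}\label{eq:sector}
\iprods{g^k,\hat w^k+s\hat z^k}\ge(t_{k-1}+2s)\norms{g^k}^2-\tfrac{s}{8\tau}\norms{\xi^k}^2.
\end{equation}
Multiplying by $2t_{k-1}$ and applying Young's inequality to the left-hand side, we get
\[
t_{k-1}^2\norms{g^k}^2\le\norms{\hat w^k+s\hat z^k}^2+\tfrac{st_{k-1}}{4\tau}\norms{\xi^k}^2.
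\]
This implies \eqref{eq:lower}, because $\norms{\hat w^k+s\hat z^k}^2\le(1+\gamma)\Lc_k$ and $t_{k-1}\le2r_k$.

For the virtual iterates, \eqref{eq:rec} and \eqref{eq:u} give
\[
\hat w^{k+1}-t_k\dd g^k=-r_k\dd\hat y^k=q\hat w^k+(q+\gamma)g^k,\qquad s\,\dd\hat z^k=-\tfrac{\gamma}{q}g^k.
\]
We use \eqref{eq:step} with $a=\dd\xi^k$ for the first square in $\Lc_{k+1}$ and expand the second:
\begin{align*}
\norms{\hat w^{k+1}}^2&\le\norms{q\hat w^k+(q+\gamma)g^k}^2-2m_kc_k+\tfrac{m_k}{4\tau}\norms{\dd\xi^k}^2,\\
\tfrac{s^2}{\gamma}\norms{\hat z^{k+1}}^2&=\tfrac{s^2}{\gamma}\norms{\hat z^k}^2-\tfrac2q\iprods{g^k,s\hat z^k}+\tfrac{\gamma}{q^2}\norms{g^k}^2.
\end{align*}
Add these two lines, bound $-\iprods{g^k,s\hat z^k}$ by \eqref{eq:sector}, and use $\frac2q\le3$ in the term containing $\xi^k$.
The result is
\[
\Lc_{k+1}+2m_kc_k\le\Lc_k+Q+\tfrac{m_k}{4\tau}\norms{\dd\xi^k}^2+\tfrac{3s}{8\tau}\norms{\xi^k}^2,
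\]
where
\[
Q:=-(1-q^2)\norms{\hat w^k}^2+2\big(q^2+\tfrac1q+q\gamma\big)\iprods{\hat w^k,g^k}+\big[(q+\gamma)^2+\tfrac{\gamma}{q^2}-\tfrac2q(t_k+2s-1)\big]\norms{g^k}^2.
\]
Since $q\in[\frac23,1]$, we have
\[
1-q^2\ge\tfrac{2qs}{t_k},\qquad q^2+\tfrac1q\le2,\qquad(q+\gamma)^2+\tfrac{\gamma}{q^2}\le1+3\gamma+\tfrac94\gamma\le2s-1.
\]
The middle inequality holds at both endpoints, and hence on the interval by convexity.
Using these bounds and then maximizing over $\norms{\hat w^k}$, we obtain
\[
Q\le-\tfrac{2qs}{t_k}\norms{\hat w^k}^2+2(2+\gamma)\norms{\hat w^k}\norms{g^k}-\tfrac{2t_k}{q}\norms{g^k}^2\le-\tfrac{\nu t_k}{q}\norms{g^k}^2.
\]
This proves \eqref{eq:descent}.\qed

\subsection{The proof of Lemma~\ref{le:hardy}: The response to the errors}\label{ap:hardy}
The two equations \eqref{eq:rec} for $(\xi^k,\zeta^k)$ give two expressions for one vector:
\[
\phi^k:=s\zeta^{k+1}-f^k=r_k\dd\xi^k+s\xi^{k+1}=\tfrac{s}{\gamma}\big(r_k\dd\zeta^k+\gamma\zeta^{k+1}\big).
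\]
Let $N:=\sum_{k<K}\norms{\phi^k}^2+sr_0\norms{\xi^0}^2$.
Identity \eqref{eq:parts} for $\xi$, with $\lambda=s\ge1$, gives
\[
\sum_{k<K}m_k\norms{\dd\xi^k}^2+sr_K\norms{\xi^K}^2\le N.
\]
Since $s\xi^{k+1}=\phi^k-r_k\dd\xi^k$, $r_k^2\le m_k$, and $s\le r_0$, it follows that
\[
s^2\sum_{k<K}\norms{\xi^k}^2\le s^2\norms{\xi^0}^2+2\sum_{k<K}\norms{\phi^k}^2+2\sum_{k<K}m_k\norms{\dd\xi^k}^2\le4N.
\]
Hence $B\le\frac2\tau N+\frac{3s^2}{\gamma}\norms{\xi^0}^2$.

Next apply \eqref{eq:parts} to $\zeta$, with $\lambda=\gamma\le1$.
As $\frac s\gamma r_k\dd\zeta^k=-f^k$, $\zeta^K=0$, and $\zeta^0=\xi^0$,
\[
\sum_{k<K}\norms{\phi^k}^2+\frac{s^2r_0}{\gamma}\norms{\xi^0}^2\le\sum_{k<K}\Big(1+\frac{\gamma}{r_k}\Big)\norms{f^k}^2\le\frac{10}{9}\Ec_K.
\]
Because $4\gamma\le s$, this yields $N+\frac{3s^2r_0}{4\gamma}\norms{\xi^0}^2\le\frac{10}{9}\Ec_K$.
Therefore
\[
B\le\max\Big\{\frac2\tau,\frac{4}{r_0}\Big\}\cdot\frac{10}{9}\Ec_K\le\frac{9q_0^2}{2\tau}\cdot\frac{10}{9}\Ec_K=\frac{5q_0^2}{\tau}\Ec_K.
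\]
The second inequality uses $q_0^2\ge\frac49$ and $\frac{1}{r_0}\le\frac{q_0^2}{\tau}$.
The latter reads $\tau t_0^2\le r_0^3$, which is the AM--GM inequality since $\tau+2t_0=3r_0$.\qed

\subsection{The proof of Lemma~\ref{le:oracle}: Summing the error condition}\label{ap:oracle}
We have $S_0=0$.
For $l\ge0$, \eqref{eq:coco} and \eqref{eq:cond} give
\[
c_l\ge\tfrac\eta2\big[(\beta-(1+\tau)\eta)\norms{Gy^{l+1}-Gy^l}^2+\bar\beta\,\Dc(y^{l+1},y^l)\big]\ge\tfrac{6}{\kappa}\cdot\tfrac{\eta^2}{4}S_{l+1}.
\]
If the iterates up to index $k$ are square integrable, then $c_0,\dots,c_{k-1}$ are integrable, because $G$ is Lipschitz continuous.
By \eqref{eq:error} and induction, every $\Delta_k$ is integrable, and all errors and iterates are square integrable.

The condition $\kappa\ge\alpha$ says that $(1-\kappa)(1+\frac1s)^2\le1$.
Since $1+\frac{1}{t_0}=q_0+(1-q_0)(1+\frac1s)$, convexity gives, for $k\ge1$,
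\[
(1-\kappa)\,t_k^2/t_{k-1}^2\le(1-\kappa)\big(1+\tfrac{1}{t_0}\big)^2\le q_0(1-\kappa)+1-q_0=1-q_0\kappa.
\]
Let $D_k:=\frac{\eta^2}{4}t_k^2\,\E[\Delta_k]$, so that $D_{-1}=0$.
Taking expectations in \eqref{eq:error}, we obtain
\[
\E\big[\norms{f^k}^2\big]\le D_k\le(1-q_0\kappa)D_{k-1}+\frac{\kappa t_k^2}{6}\sum_{l=[k-\tau]_+}^{k-1}\E[c_l]+\frac{\eta^2\delta_k}{4q_0}.
\]
The term $\E[c_l]$ occurs only for $k=l+1,\dots,l+\tau$.
As $t_l\ge\tau+1$,
\[
\sum_{j=1}^{\tau}t_{l+j}^2=\tau\Big[t_l^2+(\tau+1)t_l+\frac{(\tau+1)(2\tau+1)}{6}\Big]\le\frac{7\tau}{3}t_l^2\le\frac{7\tau}{3q_0}m_l.
\]
Summing over $k<K$ therefore gives
\[
q_0\kappa\,\E[\Ec_K]\le q_0\kappa\sum_{k<K}D_k\le\frac{7\kappa\tau}{18q_0}\sum_{l<K}m_l\E[c_l]+\frac{\eta^2\Sc_{K-1}}{4q_0}.
\]
Multiplying by $\frac{5q_0}{\kappa\tau}$ proves \eqref{eq:oracle}.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}\small

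\bibitem{BCF24}
R.~I. Bo\c{t}, E.~Chenchene, and J.~M. Fadili.
Fast Krasnoselskii--Mann method with overrelaxation and preconditioners.
arXiv:2411.18574.

\bibitem{BN23}
R.~I. Bo\c{t} and D.-K. Nguyen.
Fast Krasnosel'ski\u{\i}--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$.
\emph{SIAM J. Numer. Anal.}, 61(6):2813--2843, 2023.

\bibitem{BHS65}
A.~Brown, P.~R. Halmos, and A.~L. Shields.
Ces\`aro operators.
\emph{Acta Sci. Math. (Szeged)}, 26:125--137, 1965.

\bibitem{FJ23}
H.~R. Feyzmahdavian and M.~Johansson.
Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees.
\emph{J. Mach. Learn. Res.}, 24, 2023.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, 2nd edition, 1952.

\bibitem{MPP17}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
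Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM J. Optim.}, 27(4):2202--2229, 2017.

\bibitem{NT25}
N.~Nguyen-Trung and Q.~Tran-Dinh.
A class of accelerated fixed-point-based methods with delayed inexact oracles and its applications.
arXiv:2512.13547, version of December 2025.

\bibitem{NT26}
N.~Nguyen-Trung and Q.~Tran-Dinh.
An accelerated fixed-point-based framework with stale-memory oracles for asynchronous algorithms.
arXiv:2512.13547, revised version, 2026.

\bibitem{Opi67}
Z.~Opial.
Weak convergence of the sequence of successive approximations for nonexpansive mappings.
\emph{Bull. Amer. Math. Soc.}, 73:591--597, 1967.

\bibitem{SK20}
S.~U. Stich and S.~P. Karimireddy.
The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates.
\emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{TD25}
Q.~Tran-Dinh.
Variance-reduced fast operator splitting methods for generalized equations.
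arXiv:2504.13046.

\bibitem{YJCCX26}
T.~Yang, T.~Jiang, Y.~Chi, A.~Cutkosky, and L.~Xiao.
Stochastic inertial Krasnosel'skii--Mann iteration achieves near-optimal sample complexity.
arXiv:2609.28543.

\bibitem{YZ23}
Y.-X. Yuan and Y.~Zhang.
Symplectic discretization approach for developing new proximal point algorithm.
arXiv:2308.03986.

\end{thebibliography}
\end{document}
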